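# The Limits of Safe Local Smoothing: Sharp Bounds for Asymmetric Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Local composite-quantile-regression (CQR) smoothing was proposed by Kai, Li & Zou (2010) as an efficient and safe replacement for local least squares under symmetric errors. We ask what any local smoother can guarantee when symmetry is dropped. We consider estimators that use only the responses in the smoothing window, are asymptotically linear with a given kernel, and have a continuous, shift-equivariant, centred target. Worst cases are taken over all smooth positive error densities with finite variance.

Suppose the asymptotic variance never exceeds λ² times that of least squares, where λ > 1. We determine the exact range of the target at every error distribution, in terms of the Markov–Krein transform. The squared standardized bias is at most 2(λ² − 1), and this is sharp for every λ. We also find the exact worst-case cost of competing with the best of several local CQR estimators, which depends on a greatest common divisor. No smoother in the class is within a constant factor of both local CQR and least squares, and none retains a fixed fraction of the Fisher information over log-concave errors.

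**Key words and phrases:** Asymmetric errors; Composite quantile regression; Information inequality; Markov–Krein transform; Worst-case efficiency

## 1 Introduction

Let a response and a covariate be related by

$$Y=m(T)+\sigma(T)\epsilon, \tag{1.1}$$

where ε is independent of T, with mean 0 and variance 1. Building on Zou & Yuan (2008), Kai, Li & Zou (2010) fit q local quantile regressions with a common slope and estimate m(t₀) by the average intercept.

Their results for the derivative and for the regression function differ in kind. For the derivative, the inverse variance relative to least squares is at least 0.864 in the limit q → ∞, as in Hodges & Lehmann (1956), and it can be arbitrarily large. For the regression function, a small q can give large gains, but the gains vanish as q → ∞. Under asymmetric errors a fixed q also leaves a bias that does not tend to zero.

More efficient estimators have been obtained by weighting the quantiles (Sun, Gai & Lin 2013; Zhao & Xiao 2014) or by estimating the likelihood (Linton & Xiao 2007; Jin, Su & Xiao 2015). For the regression function, these improvements rely on symmetry or on an error distribution estimated from residuals over the whole design. We study how far one can go with neither.

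The closest earlier work is Bickel & Lehmann (1975), who compared measures of location under asymmetry by the variances of their estimators. They examined L-, R- and M-estimators and showed that trimmed means have guaranteed efficiency relative to the mean. We adopt their criterion, but we bound all smoothers that satisfy conditions (A)–(D) of section 2. For that class, and over smooth positive densities with finite variance, we prove the following.

- For each λ > 1 and each error distribution, we find the exact range of targets of smoothers whose variance ratio to least squares never exceeds λ². This gives the sharp bound 2(λ² − 1) on the squared standardized bias, with a beta law least favourable. For smoothers that are also equivariant under sign changes, the bound is correct within a factor of 3.

- A smoother whose variance is within a constant factor of that of local CQR must estimate a function of the same q quantiles. Consequently, the best worst-case variance ratio against the best q in a finite set Q is exactly {max Q/(d − 1)}², where d is the greatest common divisor of the numbers q + 1. Against the better of local CQR and least squares, the ratio is infinite.

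- No smoother reproduces a fixed fraction of the gains of the CQR derivative estimator. None attains a fixed fraction of the Fisher bound over log-concave errors.

The first result rests on an identity. Weight the Fisher–Rao length element by the standard deviation. Then the gradient of Kerov's (1993) diagram of a distribution, evaluated at any fixed point, has length exactly one. The diagram is classical, but we have not seen it used to bound estimators.

Section 2 treats smoothers with guaranteed efficiency, and section 3 the choice of q. Section 4 gives numerical values and two examples. All proofs are in section 5.

## 2 Smoothers with guaranteed efficiency

Let (tᵢ, yᵢ), i = 1, …, n, be a random sample from (1.1). Assume that the design density $f_T$ is continuous and positive at t₀. Fix a bounded symmetric density K supported on [−1, 1] and a bandwidth $h=h_0n^{-\alpha}$ with 0 < α < 1. Put

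$$K_i=K\{(t_i-t_0)/h\},\qquad r_n^2=nhf_T(t_0)\Big/\int K^2 .$$

For lower bounds it is enough to take m and σ constant. Then Y is independent of T and has some law F, with mean μ(F) and variance σ²(F). Let 𝓕 be the class of laws with finite variance and a positive, infinitely differentiable density f. We write F + a and −F for the laws of Y + a and −Y.

We call $\hat m=\hat m(t_0)$ a *local smoother* if it satisfies four conditions.

**(A)** For some constant C ≥ 1, it uses only those responses for which |tᵢ − t₀| ≤ Ch.

**(B)** For each F ∈ 𝓕,

$$\hat m=\theta(F)+\frac1{nhf_T(t_0)}\sum_{i=1}^nK_i\psi_F(y_i)+o_p(r_n^{-1}),$$

where $E_F\psi_F=0$ and $V(F)=E_F\psi_F^2<\infty$.

**(C)** The target satisfies θ(F + a) = θ(F) + a. It is centred, meaning that θ{N(0, s²)} → 0 as s → 0.

**(D)** θ(Fⱼ) → θ(F) whenever the densities converge locally uniformly and the second moments converge.

Thus $r_n\{\hat m-\theta(F)\}$ converges in law to N(0, V(F)). Define the variance ratio and the standardized bias by

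$$R(F)=V(F)/\sigma^2(F),\qquad b(F)=\{\theta(F)-\mu(F)\}/\sigma(F).$$

We call the smoother *λ-safe* if R(F) ≤ λ² for every F ∈ 𝓕.

**Remark 1.** Local linear least squares is a local smoother with θ = μ and V = σ². Local linear CQR is also one, by the proof of Theorem 5.1 of Kai et al. (2010). With $\tau_k=k/(q+1)$ and $c_k=F^{-1}(\tau_k)$, its target is $q^{-1}\sum_kc_k$ and its variance is

$$V_q(F)=\frac1{q^2}\sum_{j,k=1}^q\frac{\tau_j\wedge\tau_k-\tau_j\tau_k}{f(c_j)f(c_k)}. \tag{2.1}$$

**Remark 2.** Condition (B) is pointwise in F, and θ is not assumed differentiable. Condition (A) excludes estimators that learn the error law from the whole design. Condition (D) excludes targets that jump under small changes of the density.

### 2.1 The range of the target

For any law F with finite variance, define

$$\omega_F(a)=-\frac2\pi\int_0^\infty\log\left|E_F\frac{v}{a-Y+\mathrm iv}\right|dv,\qquad a\in\mathbb R. \tag{2.2}$$

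This is the continual diagram that the Markov–Krein correspondence attaches to F (Kerov 1993). The properties we need are proved in Lemma 5.2. Put

$$\theta^-_\lambda(F)=\sup_a\{a-\lambda\omega_F(a)\},\qquad \theta^+_\lambda(F)=\inf_a\{a+\lambda\omega_F(a)\}.$$

**Theorem 2.1.** *Let λ > 1 and F ∈ 𝓕. Every λ-safe local smoother satisfies*

$$\theta^-_\lambda(F)\le\theta(F)\le\theta^+_\lambda(F). \tag{2.3}$$

*Conversely, every interior point of this interval equals θ(F) for some λ-safe local smoother.*

### 2.2 Bias and relative efficiency

Maximizing over the error distribution gives a bound that involves λ alone.

**Theorem 2.2.** *Let λ > 1.*

*(a) With the supremum taken over all λ-safe local smoothers and all F ∈ 𝓕,*

$$\sup b(F)^2=2(\lambda^2-1). \tag{2.4}$$

*The supremum is approached by laws converging to* Beta(p, 1 − p), *where p = (λ − 1)/(2λ).*

*(b) Restrict the supremum to smoothers that change sign with the responses, and hence are consistent for the mean under symmetric errors. Then it is at least*

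$$\frac{\lambda+1}{3\lambda+1}\cdot2(\lambda^2-1).$$

So a guarantee on the variance alone controls the bias caused by asymmetry. It also puts a price on any gain that persists when the error law is tilted.

**Corollary 2.3.** *Let $F_s\in\mathcal F$ have density proportional to $e^{sx}f(x)$, and suppose the normalizing integral is finite on a neighbourhood of $[0,s_1]$. Let 0 ≤ ρ < 1 < λ. If a λ-safe local smoother has $R(F_s)\le\rho^2$ for $0\le s\le s_1$, then*

$$\lambda^2\ge1+\frac{(1-\rho)^2}2\left\{\frac{\mu(F_{s_1})-\mu(F_0)}{\sigma(F_0)+\sigma(F_{s_1})}\right\}^2 .$$

Kai et al. (2010, Theorem 2.2) found that local CQR gives up its gains as q → ∞. By Corollary 2.3, no sequence of local smoothers whose worst-case loss tends to zero can keep a fixed gain throughout such a family.

## 3 Choice of the number of quantiles

The best q depends on the error distribution, so one would like a smoother that is always nearly as good as the best q. The obstacle is that even a loose comparison with one CQR estimator fixes the form of the target.

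**Theorem 3.1.** *Let q ≥ 1 and λ < ∞. Suppose a local smoother has $V\le\lambda^2V_q$ on 𝓕. Then $\theta(F)=\Theta(c_1,\dots,c_q)$ depends on F only through its q quantiles, and*

$$|\Theta(c)-\Theta(c')|\le\frac\lambda q\sum_{k=1}^q|c_k-c_k'|.$$

**Theorem 3.2.** *(a) Let Q be a finite set of positive integers with largest element $q^*$, and let d = gcd{q + 1 : q ∈ Q}. With the infimum taken over all local smoothers,*

$$\inf\ \sup_{F\in\mathcal F}\frac{V(F)}{\min_{q\in Q}V_q(F)}=\Big(\frac{q^*}{d-1}\Big)^2. \tag{3.1}$$

*The value is infinite if d = 1. Otherwise it is attained by local CQR with d − 1 quantiles.*

*(b) For every q and every local smoother, $V/\min(\sigma^2,V_q)$ is unbounded on 𝓕.*

**Remark 3.** Under symmetric errors all the candidates have the same target, and one may select the candidate with the smallest estimated variance. Under asymmetric errors the target of that rule jumps where two variance curves cross. Theorem 3.2 gives the exact cost of removing the jumps.

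## 4 Numerical comparisons and examples

### 4.1 Values of the bounds

Suppose two smoothers have the same leading smoothing bias, and each is judged against its own target. At optimal bandwidths, a variance ratio R then corresponds to an asymptotic relative efficiency (ARE) of $R^{-4/5}$. Tables 1 and 2 use this conversion. The value 0.9199 is the guarantee that Kai et al. (2010) prove for the derivative.

**Table 1.** Largest standardized bias compatible with a guaranteed ARE

| Guaranteed ARE | λ² | Sharp bound (2.4) | Approached in Theorem 2.2(b) |
|---|---|---|---|
| 0.99 | 1.013 | 0.16 | 0.11 |
| 0.95 | 1.066 | 0.36 | 0.26 |
| 0.9199 | 1.110 | 0.47 | 0.33 |
| 0.80 | 1.322 | 0.80 | 0.56 |

**Table 2.** Best possible guarantee against the best q in Q

| Q | Optimal smoother | Ratio (3.1) | ARE |
|---|---|---|---|
| {9, 19} | CQR with q = 9 | 4.46 | 0.30 |
| {5, 9} | local median | 81 | 0.030 |
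| {5, 9, 19} | local median | 361 | 0.009 |
| {9, 10} | none | ∞ | 0 |

### 4.2 Two examples

As q → ∞, the variance ratio of the CQR derivative estimator tends to

$$R_2(F)=\Big\{12\sigma^2(F)\Big(\int f^2\Big)^2\Big\}^{-1}.$$

Symmetry is not needed for this when the scale function is constant. Let $I(F)=\int f'^2/f$ be the Fisher information for location.

**Theorem 4.1.** *For every local smoother and every ρ > 0, the following hold.*

*(a) There is F ∈ 𝓕 with R₂(F) ≤ ρ and R(F) ≥ 1.*

*(b) There is a log-concave F ∈ 𝓕 with I(F) < ∞ and V(F)I(F) ≥ 1/ρ.*

Feng, Kao, Xu & Samworth (2024) show that the CQR slope estimator can be arbitrarily inefficient under log-concave errors, and they construct an efficient replacement. By (b), no local smoother is such a replacement for the regression function.

## 5 An information inequality and proofs

Call a family $F_s\in\mathcal F$, $s_0\le s\le s_1$, a *regular curve* if it is continuous in the sense of (D) and $s\mapsto f_s^{1/2}$ is continuously differentiable in L² on the open interval. Let $g_s$ be its score and $J(s)=E_sg_s^2$.

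We use three kinds of regular curve: normal scale families, exponential families, and segments (1 − s)F + sG. For a segment, J(s) ≤ 1/{s(1 − s)}, since this is the information available when the mixture label is observed.

Integrating the information inequality to control a bias goes back to Hodges & Lehmann (1951). The almost-everywhere step in the next proof is the device of Le Cam and Bahadur (van der Vaart 1998, section 8.6).

**Lemma 5.1.** *For every local smoother and every regular curve,*

$$|\theta(F_{s_1})-\theta(F_{s_0})|\le\int_{s_0}^{s_1}\{V(F_s)J(s)\}^{1/2}ds .$$

*Proof.* Put $\phi(s)=\theta(F_s)$. This function is continuous, so it suffices to work on a compact subinterval U of (s₀, s₁). Let $P_{n,s}$ be the law of the design and of the responses allowed by (A). The expected number of these responses is $O(r_n^2)$. The Hellinger bound on total variation therefore gives

$$\|P_{n,s}-P_{n,s'}\|_{TV}\le C_1r_n|s-s'|,\qquad s,s'\in U. \tag{5.1}$$

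The function $V(F_s)$ is measurable, because $e^{-V(F_s)/2}=\lim_n E_{n,s}\cos[r_n\{\hat m-\phi(s)\}]$.

Let $U_k$ be the set of s ∈ U such that $P_{n,s}\{r_n|\hat m-\phi(s)|>k\}\le1/4$ for all n. These sets are closed and increasing, and they cover U by (B).

For distinct, sufficiently close $s,s'\in U_k$, take the largest n for which the right side of (5.1) is at most 1/4. With positive probability, $\hat m$ is then within $k/r_n$ of both φ(s) and φ(s′). Since $r_{n+1}\le2r_n$,

$$|\phi(s)-\phi(s')|\le2k/r_n\le16C_1k|s-s'|.$$

As φ is bounded, it agrees on $U_k$ with a Lipschitz function $\phi_k$ on ℝ.

Next let $a_n(s)=E_{n,s}\arctan[r_n\{\hat m-\phi(s)\}]$. This is bounded and tends to zero for each s, so $\int_U|a_n(s+r_n^{-1})|\,ds\to0$. Also, the set of $s\in U_k$ with $s+r_n^{-1}\notin U_k$ has measure tending to zero. Along a subsequence, almost every $s\in U_k$ therefore satisfies

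$$a_n(s+r_n^{-1})\to0,\qquad r_n\{\phi(s+r_n^{-1})-\phi(s)\}\to\phi_k'(s).$$

Fix such an s. By local asymptotic normality, the log likelihood ratio of $P_{n,s+1/r_n}$ to $P_{n,s}$ equals $r_n^{-1}\sum g_s(y_i)$, summed over the window, minus a constant, plus $o_p(1)$. By (B) and Le Cam's third lemma, under $P_{n,s+1/r_n}$,

$$r_n\{\hat m-\phi(s+r_n^{-1})\}\ \xrightarrow{\mathcal L}\ N\big(E_s\psi_{F_s}g_s-\phi_k'(s),\,V(F_s)\big).$$

The arctangent has expectation zero under this limit, so the limit has mean zero. Hence $|\phi_k'(s)|\le\{V(F_s)J(s)\}^{1/2}$ for almost every $s\in U_k$.

Finally, φ(U) is an interval. With $U_0$ empty, its length is at most $\sum_k\int_{U_k\setminus U_{k-1}}|\phi_k'|$. ∎

We now compute with finitely supported laws. Let F have positive masses at $x_0<\dots<x_\ell$. Its Stieltjes transform $S(\zeta)=E(\zeta-Y)^{-1}$ has exactly one zero $z_j$ in each interval $(x_{j-1},x_j)$, and

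$$S(\zeta)=\frac{\prod_{j=1}^\ell(\zeta-z_j)}{\prod_{i=0}^\ell(\zeta-x_i)}. \tag{5.2}$$

Conversely, any such interlacing sequences define a probability law, since the residues in (5.2) are positive and sum to one. The zeros are the classical sphero-conical coordinates, whose orthogonality is well known (Moser 1980). Put

$$\gamma_j=-1/S'(z_j)>0,\qquad e_j(x)=\frac{\gamma_j}{z_j-x},\qquad L_P(F)=\sum_iP(x_i)-\sum_jP(z_j).$$

Expanding the logarithm of (5.2) at infinity gives

$$\log\Big(1+\sum_{k\ge1}\frac{EY^k}{\zeta^k}\Big)=\sum_{k\ge1}\frac{\sum_ix_i^k-\sum_jz_j^k}{k\zeta^k}. \tag{5.3}$$

**Lemma 5.2.** *(a) For finitely supported F, the functions $e_j$ have mean zero and are orthogonal, with $Ee_j^2=\gamma_j$ and $\sum_j\gamma_j=\sigma^2(F)$. If the masses are perturbed with score g, the derivative of $z_j$ is $E\,ge_j$.*

*(b) For finitely supported F, $\omega_F(a)=\sum_i|x_i-a|-\sum_j|z_j-a|$.*

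*(c) The function $\omega_F(a)$ is jointly continuous in a and F, under weak convergence with bounded second moments. For every F with finite variance,*

$$\omega_F(a)\ge|a-\mu(F)|,\qquad\int\{\omega_F(a)-|a-\mu(F)|\}\,da\le2\sigma^2(F). \tag{5.4}$$

*Proof.* (a) We have $Ee_j=\gamma_jS(z_j)=0$ and $Ee_j^2=-\gamma_j^2S'(z_j)=\gamma_j$. For j ≠ k,

$$Ee_je_k=\gamma_j\gamma_k\frac{S(z_j)-S(z_k)}{z_k-z_j}=0.$$

Partial fractions give $1/S(\zeta)=\zeta-\mu-\sum_j\gamma_j/(\zeta-z_j)$. At infinity, $1/S(\zeta)=\zeta-\mu-\sigma^2/\zeta+O(\zeta^{-2})$. Hence $\sum_j\gamma_j=\sigma^2$. Differentiating $S(z_j)=0$ gives the last assertion.

(b) By (5.2),

$$|vS(a+\mathrm iv)|^2=\frac{\prod_j\{1+(z_j-a)^2/v^2\}}{\prod_i\{1+(x_i-a)^2/v^2\}}.$$

Take logarithms and use $\int_0^\infty\log(1+x^2/v^2)\,dv=\pi|x|$.

(c) The modulus in (2.2) is at most 1. Taking the imaginary part and applying Jensen's inequality shows that it is at least $v^2/\{v^2+E(Y-a)^2\}$. Dominated convergence gives continuity.

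Let F be finitely supported. Then $\omega_F$ has slopes ±1, and by (5.3) it equals |a − μ| outside $[x_0,x_\ell]$. This gives the first inequality in (5.4). Two integrations by parts show that the integral in (5.4) equals $\sum_i(x_i-\mu)^2-\sum_j(z_j-\mu)^2$, which is 2σ² by (5.3). Approximation and Fatou's lemma give the general case. ∎

These identities also supply the building blocks of the extremal smoothers. Let P be a polynomial with |P′| ≤ 1 on [−M, M]. By (5.3), $L_P(F)$ is a fixed polynomial in the moments of F, and this defines it for every law on [−M, M]. By Lemma 5.2(a), its influence function at a finitely supported law has variance

$$\sum_jP'(z_j)^2\gamma_j\le\sigma^2(F).$$

Both variances are polynomials in the moments, so the inequality holds for every law on [−M, M].

For a general F, apply $L_P$ to the law of Y clipped to [−M, M]. We call the result an *elementary functional*. Clipping does not increase variance, so the influence function of an elementary functional has L²(F) norm at most σ(F).

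For finitely supported F on [−M, M], let $\xi_F(x)=\#\{i:x_i\le x\}-\#\{j:z_j\le x\}$, which takes values in {0, 1}. For any Lipschitz P,

$$L_P(F)=P(M)-\int_{-M}^MP'\xi_F. \tag{5.5}$$

The next lemma is a smoothed form of McShane's (1934) extension formula.

**Lemma 5.3.** *Let λ > 1 and let G have finite variance. Let $L_1,\dots,L_k$ consist of μ, −μ and finitely many elementary functionals. Put*

$$D(F)=\max_j\{L_j(F)-L_j(G)\},\qquad\theta_0(F)=\inf_a\{a+\lambda D(F-a)\}.$$

*Then θ₀(G) = 0. For each δ > 0 there is an estimator satisfying (A), (B) and (D), with V ≤ λ²σ², whose target θ has the following properties. It is defined for all laws with finite variance, is shift-equivariant, is Lipschitz in the Wasserstein distance W₁, and satisfies |θ − θ₀| ≤ δ.*

*Proof.* Since D(G) = 0 and D(G − a) ≥ |a|, we have θ₀(G) = 0. Write $l_{j,a}=L_j(F-a)-L_j(G)$. For 0 < κ ≤ 1 define

$$\theta(F)=-\kappa\log\int e^{-a/\kappa}\Big(\sum_je^{l_{j,a}/\kappa}\Big)^{-\lambda}da .$$

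This functional is shift-equivariant.

Elementary functionals are bounded and W₁-Lipschitz. Hence u(a) = a + λD(F − a) is Lipschitz, and it differs from a + λ|a − μ(F)| by a bounded amount. The constants do not depend on F. Because λ > 1, the integral $\int e^{-(u-\min u)/\kappa}da$ lies between cκ and C, for positive constants c and C. Also, $\kappa\log\sum_je^{l_{j,a}/\kappa}$ is within κ log k of D(F − a). So θ → θ₀ uniformly as κ → 0. Fix κ so small that |θ − θ₀| ≤ δ.

Regard θ as a function of the array $(l_{j,a})$. In a bounded direction Δ, its first derivative is $\lambda\int\Delta\,d\pi$, where π is a probability measure on the pairs (j, a). Its second derivative is at most $(\lambda+\lambda^2)\|\Delta\|_\infty^2/\kappa$ in absolute value. In particular θ is W₁-Lipschitz, which implies (D).

Let $\psi_{j,a}$ be the centred influence function of $F\mapsto L_j(F-a)$. For another law F′, put

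$$\eta=\sup_x|F'(x)-F(x)|+|\mu(F')-\mu(F)|.$$

Powers of a clipped variable have bounded variation. Therefore, uniformly in j and a, the increment of $l_{j,a}$ is O(η) and equals $\int\psi_{j,a}\,dF'+O(\eta^2)$. It follows that

$$\theta(F')-\theta(F)=\int\psi_F\,dF'+O(\eta^2),\qquad\psi_F=\lambda\int\psi_{j,a}\,d\pi .$$

By Minkowski's inequality, $\|\psi_F\|\le\lambda\sigma(F)$.

Take $\hat m=\theta(F_n)$, where $F_n$ puts mass $w_i=K_i/\sum_jK_j$ at $y_i$, and take $\hat m=0$ if every $K_i$ vanishes. Conditionally on the design, symmetrization and Doob's maximal inequality give $E\sup|F_n-F|\le4(\sum w_i^2)^{1/2}$. The mean of $F_n$ has conditional variance $\sigma^2\sum w_i^2$. Thus $\eta=O_p(r_n^{-1})$, and (B) follows. ∎

**Proof of Theorem 2.1.** *The bound.* Apply Lemma 5.1 to N(μ, s²), for which J = 2/s², and use (C). This gives |θ{N(μ, σ²)} − μ| ≤ √2 λσ. The variance is constant on the segment from F to N(μ(F), σ²(F)), so θ changes by at most πλσ(F) along it. Hence

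$$|\theta(F)-\mu(F)|\le5\lambda\sigma(F),\qquad F\in\mathcal F. \tag{5.6}$$

We sharpen this by the comparison argument used for eikonal equations (Ishii 1987). Fix a ∈ ℝ, λ′ > λ, ε > 0 and a finite subset of ℝ. For laws G on that set, write $G^\varepsilon=G*N(0,\varepsilon^2)$ and

$$H(G)=\theta(G^\varepsilon)-\lambda'\omega_G(a).$$

This is a continuous function on a compact simplex. Let $G_*$ maximize it, with mean $\mu_*$ and variance $\sigma_*^2$. We claim that

$$\lambda'\sigma_*\le\lambda(\sigma_*^2+\varepsilon^2)^{1/2}. \tag{5.7}$$

We may assume $\sigma_*>0$ and apply Lemma 5.2 on the support of $G_*$. Choose signs $\eta_j\in\{-1,1\}$ with $\eta_j(z_j-a)=|z_j-a|$, and let $g=\sum_j\eta_je_j$. Then Eg = 0 and $Eg^2=\sigma_*^2$. For small s > 0 put $dG_s=(1+sg)\,dG_*$. By Lemma 5.2,

$$\omega_{G_s}(a)\le\sum_i|x_i-a|-\sum_j\eta_j\{z_j(s)-a\}=\omega_{G_*}(a)-s\sigma_*^2+o(s).$$

Convolution does not increase Fisher information, so Lemma 5.1 gives

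$$\theta(G_s^\varepsilon)\ge\theta(G_*^\varepsilon)-s\lambda\sigma_*(\sigma_*^2+\varepsilon^2)^{1/2}+o(s).$$

Since $H(G_s)\le H(G_*)$, (5.7) follows.

By (5.7), $\sigma_*^2+\varepsilon^2\le C^2\varepsilon^2$ with $C^2=\lambda'^2/(\lambda'^2-\lambda^2)$. Then (5.4) and (5.6) give

$$H(G)\le H(G_*)\le\mu_*+5\lambda C\varepsilon-\lambda'|\mu_*-a|\le a+5\lambda C\varepsilon .$$

This bound does not depend on the finite set. Let G tend to F weakly with converging second moments, then let ε → 0, and finally let λ′ ↓ λ. By (D) and Lemma 5.2(c), $\theta(F)\le a+\lambda\omega_F(a)$.

For the lower bound, apply this result to the reflected smoother $-\hat m(-y_1,\dots,-y_n)$, whose target is −θ(−F).

*Sharpness.* This part applies to any F with finite variance. Fix δ > 0. Outside a compact set of values of a, we have $a+\lambda|a-\mu(F)|\ge\theta_\lambda^+(F)$. By Lemma 5.2(c), we can choose M so that, throughout that compact set, the diagram at 0 of the clipped version of F − a is within δ of $\omega_F(a)$.

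Choose a polynomial P with P(0) = 0, |P′| ≤ 1 on [−M, M], and $\int_{-M}^M|P'-\operatorname{sign}|\le\delta$. By (5.5) and continuity, $|L_P(G)-\omega_G(0)|\le2\delta$ for every law G on [−M, M].

Apply Lemma 5.3 with this elementary functional and with G the point mass at 0. Then $\theta_0(F)\ge\theta_\lambda^+(F)-3\lambda\delta$. Subtracting the constant θ(G) gives a λ-safe local smoother whose target at F is at least $\theta_\lambda^+(F)-(3\lambda+2)\delta$.

Reflection treats the lower endpoint. Convex combinations of λ-safe smoothers are λ-safe, so every interior point is attained. ∎

**Proof of Theorem 2.2.** (a) By shifting and reflecting, we may assume μ(F) = 0 and β = θ(F) > 0. By (2.3), $\omega_F(a)\ge(\beta-a)/\lambda$ for all a. Then (5.4) gives

$$2\sigma^2(F)\ge\int\Big(\frac{\beta-a}\lambda-|a|\Big)_+da=\frac{\beta^2}{\lambda^2-1}.$$

For sharpness, take $x_i=i/\ell$ and $z_j=(j-p)/\ell$ in (5.2). As ℓ → ∞, the transforms converge to $\zeta^{p-1}(\zeta-1)^{-p}$. This is the transform of B = Beta(p, 1 − p), which has mean p and variance p(1 − p)/2. The functions ξ converge weakly to

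$$\xi_B=(1-p)1_{[0,1)}+1_{[1,\infty)}.$$

Passing to the limit in (5.5), we find that $\omega_B(a)=p+(1-2p)a$ on [0, 1], and $\omega_B(a)=|a-p|$ elsewhere.

For p = (λ − 1)/(2λ), this gives $\theta^-_\lambda(B)=-\lambda p$. The corresponding squared standardized bias is

$$\frac{2(1+\lambda)^2p}{1-p}, \tag{5.8}$$

which equals 2(λ² − 1). The smoothers constructed in the preceding proof approach this value at B. Their targets are W₁-continuous, so B may be replaced by B ∗ N(0, ε²), which lies in 𝓕.

(b) Now take p = (λ − 1)/(4λ). For M large enough, (5.5) gives

$$L_P(2u-B)-L_P(B)=\int P'(x)\{\xi_B(x)+\xi_B(2u-x)-1\}\,dx .$$

The supremum of this over polynomials with |P′| ≤ 1 on [−M, M] is 2A(u), where

$$A(u)=\int_0^\infty|\xi_B(u+x)+\xi_B(u-x)-1|\,dx=\begin{cases}p+(1-4p)u,&0\le u\le1/2,\\ |u-p|,&\text{otherwise.}\end{cases}$$

Since λ(1 − 4p) = 1, we have $\inf_u\{-u+\lambda A(u)\}=\lambda p$.

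Apply Lemma 5.3 with G = B, and note that

$$\theta_0(-B)=\inf_u\{-2u+\lambda D(2u-B)\}.$$

Outside a compact set of u, the functionals ±μ already make the expression in braces at least 2λp. By continuity and compactness, finitely many polynomials ensure that D(2u − B) ≥ 2A(u) − δ on that set. Thus θ₀(−B) ≥ 2λp − λδ, while θ₀(B) = 0.

Average the estimator of Lemma 5.3 with its reflection. The average changes sign with the responses, satisfies (A)–(D), and is λ-safe. Its target at B is

$$\tfrac12\{\theta(B)-\theta(-B)\}\le-\lambda p+(1+\lambda/2)\delta .$$

Let δ → 0 and smooth B as before. Formula (5.8), now with p/(1 − p) = (λ − 1)/(3λ + 1), gives the result. ∎

**Proof of Corollary 2.3.** In this family $J(s)=\sigma^2(F_s)=d\mu(F_s)/ds$. By Lemma 5.1, the increase in θ is at most ρ times the increase in μ. Therefore

$$(1-\rho)\{\mu(F_{s_1})-\mu(F_0)\}\le b(F_0)\sigma(F_0)-b(F_{s_1})\sigma(F_{s_1}).$$

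Now apply (2.4). ∎

**Proof of Theorem 3.1.** Any increasing quantiles and any positive density values at them can be realized by a member of 𝓕. To see this, start from a positive smooth function with those values and with very small mass and second moment. Then add a bump of the required mass inside each cell. For fixed quantiles, this construction keeps the variance bounded.

Let F and G have the same quantiles $c=(c_1,\dots,c_q)$. Suppose G has density equal to A at each of them, and let $a=\min_kf(c_k)$. The quantiles are constant along the segment from F to G. Lemma 5.1 and (2.1) give

$$|\theta(F)-\theta(G)|\le\frac\lambda2\int_0^1\frac{ds}{\{(1-s)a+sA\}\sqrt{s(1-s)}},$$

which tends to zero as A → ∞. Comparing any two laws that have quantiles c with the same G shows that their targets agree. So θ(F) = Θ(c).

Let $\chi_k(y)=\{\tau_k-1(y\le c_k)\}/f(c_k)$. If g is bounded and smooth with mean zero, the derivative of $c_k$ along f(1 + sg) at s = 0 is $E\,g\chi_k$. Such functions g are dense among the mean-zero elements of L²(F), and the $\chi_k$ are linearly independent. We can therefore choose $g_1,\dots,g_q$ so that the map from u to the quantiles of $f(1+\sum_i u_ig_i)$ is a diffeomorphism near 0. By Lemma 5.1, θ is Lipschitz in u there. Thus Θ is locally Lipschitz, and hence differentiable almost everywhere.

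Let w be the gradient of Θ at a point c of differentiability, and let F be any law in 𝓕 with quantiles c. Apply Lemma 5.1 to f(1 + sg), let s → 0, and take the supremum over g. This gives

$$E_F\Big(\sum_kw_k\chi_k\Big)^2\le\lambda^2V_q(F)=\frac{\lambda^2}{q^2}E_F\Big(\sum_k\chi_k\Big)^2. \tag{5.9}$$

Keep $f(c_k)=1$ and send the other density values to infinity. The limit of (5.9) is $|w_k|\le\lambda/q$. The set of increasing vectors is convex, so the Lipschitz bound follows. ∎

**Proof of Theorem 3.2.** (a) Suppose $V\le\lambda^2V_q$ for every q ∈ Q. Regard θ as a function of the quantiles at all levels used by members of Q. By Theorem 3.1, this function is Lipschitz.

Its partial derivative at a level vanishes unless every q ∈ Q uses that level. The common levels are j/d for 1 ≤ j < d, and at each of them the partial derivative is at most $\lambda/q^*$. By (C), the partial derivatives sum to 1 almost everywhere. Hence $(d-1)\lambda\ge q^*$.

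Conversely, suppose d > 1. Every term in (2.1) is positive, so $(d-1)^2V_{d-1}\le q^2V_q$ for all q ∈ Q. Thus local CQR with d − 1 quantiles attains the bound.

(b) Suppose $V\le\lambda^2\min(\sigma^2,V_q)$. Then Theorem 3.1 applies. The argument for (5.9) also bounds its left side by λ²σ²(F). Let $f(c_k)\to0$, keeping the other density values fixed and the variance bounded. This forces $w_k=0$ for each k, which contradicts $\sum_kw_k=1$. ∎

**Proof of Theorem 4.1.** Let Λ be smooth with Λ′(x + 1) = Λ′(x) + 1, let κ ≥ 1, and set

$$f_s(x)\propto\exp[\kappa\{sx-\Lambda(x)\}],\qquad0\le s\le1.$$

Then F₁ = F₀ + 1. Writing $\sigma_s=\sigma(F_s)$, we have $J(s)=\kappa^2\sigma_s^2$ and $d\mu(F_s)/ds=\kappa\sigma_s^2$. By (C) and Lemma 5.1,

$$\int_0^1\kappa\sigma_s^2\,ds=1\le\int_0^1\kappa\sigma_sV(F_s)^{1/2}\,ds. \tag{5.10}$$

(a) By (5.10), $R(F_s)\ge1$ for some s. Take κ = 1 and Λ(x) = x²/2 − A cos 2πx. Along any sequence with A → ∞ and s → s′, the laws converge to the distribution on the integers with masses proportional to $e^{s'j-j^2/2}$. Hence $\sigma_s$ stays bounded away from zero and $\int f_s^2\to\infty$, uniformly in s. So $\sup_sR_2(F_s)\to0$.

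(b) Let Λ′ be the convolution of ⌊x⌋ with a smooth density supported on [−ε, ε]. Each $f_s$ is then log-concave, and

$$E_s\Lambda'(Y)=s,\qquad I(F_s)=\kappa^2\operatorname{Var}_s\Lambda'(Y).$$

If VI < 1/ρ for all these laws, (5.10) gives

$$\rho^{1/2}\le\int_0^1\frac{\sigma_s}{\{\operatorname{Var}_s\Lambda'(Y)\}^{1/2}}\,ds .$$

Let ε → 0. The moments converge uniformly in s to those for Λ′(x) = ⌊x⌋, and the limiting denominator is continuous and positive. The inequality therefore holds in the limit.

In the limit, Λ′(Y) is integer-valued with mean s, so its variance is at least s(1 − s). The log density has slope at least 1 on x < 0 and at most −1 on x > 2, so $\sigma_s^2\le E_s(Y-1)^2\le5$. We still have $\int_0^1\sigma_s^2\,ds=1/\kappa$. Hölder's inequality gives

$$\rho^{1/2}\le\Big(\frac{\sqrt5}\kappa\Big)^{1/3}\Big[\int_0^1\{s(1-s)\}^{-3/4}ds\Big]^{2/3},$$

which is false for large κ. ∎

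## 6 Discussion

The covariate enters the proofs only through the effective sample size and the kernel weights. With $r_n=\sqrt n$, the same theorems hold for asymptotically linear location estimators from an ordinary random sample, under conditions (C) and (D).

Two questions remain open.

- **Further equivariance.** The smoothers that approach (2.4) have a fixed tuning scale and need not be monotone in the responses. The upper bound holds for every subclass, but we have not shown it to be sharp for scale-equivariant or monotone smoothers. Under equivariance to sign changes, Theorem 2.2 determines the largest squared bias only within a factor that lies between 2 and 3.

- **Shape restrictions.** The proof of Theorem 3.2 uses densities with narrow peaks and troughs at the quantiles. The cost of choosing q may be much smaller over log-concave errors, although Theorem 4.1(b) shows that a fixed fraction of Fisher efficiency is out of reach there too.
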